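# Lower Bounds for Parareal with Local Adjoint-Free Coarse Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank coarse solvers of Gander, Ohlberger and Rave are built without communication between time intervals, but they require adjoint solves. We show that communication and adjoints cannot both be avoided without losing exponential accuracy. We consider coarse solvers that stay fixed during the iteration and are computed from $q$ adaptive black-box forward solves on their own interval, with relative accuracy $\eta>0$. For periodic heat equations with conductivity in $C^{s,s/2}$, $s\notin\mathbb N$, the best worst-case convergence factor is of order $q^{-2(s+1)/d}$, and randomization gains a factor $q^{-1/2}$. Both orders are sharp up to logarithms when $\eta$ is a sufficiently high inverse power of $q$. We prove corresponding bounds for incompressible advection-diffusion with velocities bounded by $B$ in dimension $d\ge2$. There, a deterministic construction needs about $B^d$ solves to do appreciably better, in the worst case, than having no coarse solver. One exchange of vectors between neighboring intervals gives a factor $\exp(-cq^{2/d})$ with high probability, without adjoints and uniformly in $B$, provided the solves are sufficiently accurate.

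## 1 Introduction

The Parareal algorithm [12] solves an evolution problem by alternating parallel fine solves on subintervals with a sequential coarse sweep. The number of iterations depends on the coarse solver, and it is attractive to obtain this solver automatically from the fine one.

Gander, Ohlberger and Rave [7] do so with a randomized singular value decomposition (SVD) of the transfer operator of each subinterval. For parabolic problems, they bound the convergence factor in terms of the first discarded singular value. Their setup phase is local: each interval works only with its own transfer operator. However, it also applies the adjoint of this operator, which a simulation code may not provide. One of their experiments compares the SVD with an a priori choice of Fourier modes, which converges more slowly. This leaves open whether a better use of forward solves could close the gap.

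We prove that it cannot. We treat heat equations with time-dependent conductivity, and advection-diffusion equations with divergence-free velocity, on the $d$-dimensional torus. With $q$ black-box forward solves per interval, we obtain the following worst-case convergence factors.

| Setup phase | Conductivity in $C^{s,s/2}$ | Velocity bounded by $B$, $d\ge2$ |
|---|---|---|
| local, deterministic | $q^{-2(s+1)/d}$ | $\min\{1,B^4q^{-4/d}\}$ |
| local, randomized | $q^{-2(s+1)/d-1/2}$ | $q^{-1/2}\min\{1,B^4q^{-4/d}\}$ |
| one exchange, randomized | at most $e^{-cq^{2/d}}$ | at most $e^{-cq^{2/d}}$ |

The first two rows are two-sided. The lower bounds assume that the setup solves have a relative accuracy $\eta>0$, and they lose a power of $\log(2q/\eta)$. They hold at every iteration before finite termination, for coarse solvers of any rank, linear or not. The upper bounds require small $\eta$, and the last row holds with high probability.

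The closest earlier work concerns operator recovery. Halikias and Townsend [9] discuss the need for transposes in recovering low-rank matrices. Boullé, Halikias, Otto and Townsend [3] prove adjoint-free lower bounds for classes of matrices, and algebraic upper bounds for smoothing operators probed with Fourier modes. Our lower bounds hold within classes of parabolic equations. They also concern the iteration itself, whose optimal factor can be much smaller than the optimal error in operator norm (Remark 2). For Parareal, Southworth [17] gives tight bounds for a given pair of solvers, and Angel, Götschel and Ruprecht [1] bound the norm of the iteration matrix from below under spatial coarsening. These results do not address the information from which a coarse solver is built.

Random signs on disjoint bumps, and the gain $q^{-1/2}$ from randomization, go back to Bakhvalov's work on quadrature [2]. The noise model is standard in information-based complexity [14]. Bounded flows that carry one Fourier mode to a higher one appear in Rowan [15], and we prove the simpler approximate version that we need. Our exchange algorithm combines the random local spaces of Schleuß, Smetana and ter Maat [16] with the projected fine solvers of Krylov-enhanced Parareal [5, 8].

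Section 2 defines the equations and the admissible setup phases. Section 3 proves the lower bounds. Section 4 analyzes algorithms that attain them, and then the algorithm with one exchange.

## 2 Definition of the Problem

Let $V$ be the space of real mean-zero $L^2$ functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized measure. Let $\Pi_K$ be the projection onto the frequencies $|\xi|\le K$. We consider
$$u_t+\beta\cdot\nabla u=\nabla\cdot(a\nabla u)+f \tag{1}$$
for two classes of coefficients:

- $\mathcal H_s$, where $d\ge1$ and $s>0$ is not an integer: $\beta=0$, and $a(x,t)$ is scalar with parabolic Hölder norm $\|a-1\|_{C^{s,s/2}}\le1/2$.
- $\mathcal D_B$, where $d\ge2$ and $B\ge1$: $a=1$, and $\beta(x,t)$ is measurable and divergence-free with $|\beta|\le B$.

Both classes are invariant under translations. They are also invariant under reversing time and the sign of $\beta$, which replaces a solution operator by its adjoint.

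Fix $\Delta T>0$ and put $t_n=n\Delta T$ for $0\le n\le N$. The fine solver $F_nv=F_n'v+b_n$ is the solution map of (1) from $t_{n-1}$ to $t_n$, with linear part $F_n'$. The energy estimate gives $\|F_n'\|\le\delta$, where $\delta=e^{-\Delta T/2}$ for $\mathcal H_s$ and $\delta=e^{-\Delta T}$ for $\mathcal D_B$.

The sequence $u_n=F_nu_{n-1}$ is approximated by
$$u_n^0=G_nu_{n-1}^0,\qquad u_n^k=F_nu_{n-1}^{k-1}+G_nu_{n-1}^k-G_nu_{n-1}^{k-1},\qquad u_0^k=u_0. \tag{2}$$
We write $e_n^k=u_n^k-u_n$.

### 2.1 Computation of $G_n$

During the setup phase, interval $n$ has access to a Borel map $O_n:V\to V$ with
$$\|O_nv-F_n'v\|\le\eta\|v\|,\qquad 0<\eta\le1/2. \tag{3}$$
A *local rule with $q$ solves* evaluates $O_n$ at $q$ adaptively chosen vectors and returns an arbitrary map $G_n:V\to V$. It may use $n$, $N$, $\Delta T$, $\eta$, $b_n$ and the class, and its arithmetic is unrestricted. A randomized rule also depends measurably on a random seed, which all intervals may share.

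An *instance* consists of coefficients in the class, maps $O_n$ satisfying (3), and data with $\max_n\|u_n\|\le1$. The worst-case error of a rule is
$$E_k:=\sup_{\text{instances}}\ \max_{n\le N}\ \bigl(\mathbb E\|e_n^k\|^2\bigr)^{1/2}.$$
The choice $G_nv=b_n$ amounts to using no coarse solver, as in [6], and has $E_k\le\delta^{k+1}$.

**Remark 1.** A local rule sees only the end values of its solves. Coarse solvers that read the coefficients, such as a backward Euler step, are outside this model. So are coarse solvers that are updated during the iteration.

### 2.2 Convergence factors

We set $r(K)=\min\{1,1/K\}^{s+1}$ for $\mathcal H_s$ and $r(K)=\min\{1,B/K\}^2$ for $\mathcal D_B$, and define
$$\rho_{\rm det}(q):=r(q^{1/d})^2,\qquad \rho_{\rm ran}(q):=q^{-1/2}\,r(q^{1/d})^2 .$$
For $\mathcal H_s$ we put $B=1$. Positive constants $c,C$ depend only on $d$, $s$, $\Delta T$ and on parameters shown as subscripts. In particular, they do not depend on $B$, $q$, $\eta$, $k$ or $N$.

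## 3 Lower bounds

We will construct pairs of fine solvers that lead to the same coarse solver. The following identity turns such pairs into a lower bound for the iteration.

**Lemma 1.** *Let $G_1,\dots,G_n$ be arbitrary maps and let $F_j^\pm$ be linear. For $\varsigma\in\{\pm1\}^n$, let $e_n^{n-1}(\varsigma)$ be the error of (2) with fine solvers $F_j^{\varsigma_j}$. Then*
$$\sum_\varsigma\varsigma_1\cdots\varsigma_n\,e_n^{n-1}(\varsigma)=-(F_n^+-F_n^-)\cdots(F_1^+-F_1^-)u_0 .$$

*Proof.* For $n=1$ we have $e_1^0=G_1u_0-F_1^{\varsigma_1}u_0$. For $n\ge2$,
$$e_n^{n-1}=F_n^{\varsigma_n}e_{n-1}^{n-2}+G_nu_{n-1}^{n-1}-G_nu_{n-1}^{n-2}.$$
No quantity with time index $n-1$ depends on $\varsigma_n$. The signed sum over $\varsigma_n$ therefore equals $(F_n^+-F_n^-)e_{n-1}^{n-2}$, and the claim follows by induction. ∎

Next we show that the coefficients can encode many signs in the solution with initial value $\phi(x)=e^{ix_1}$. We call a family $(w_\omega)_{\omega\in\{\pm1\}^D}$ in $L^2(\mathbb T^d;\mathbb C)$ an *$\epsilon$-cube of radius $\mu$* if there are $w_*$ and orthogonal vectors $v_j$ of norm $\mu/\sqrt D$ such that
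$$\Bigl\|w_\omega-w_*-\sum_{j=1}^D\omega_jv_j\Bigr\|\le\epsilon\mu\qquad\text{for all }\omega .$$

**Lemma 2.** *Let $0<\epsilon\le1/100$ and $K\in\mathbb N$. There are an integer $D\in[K^d,C_\epsilon K^d]$, a time $\tau\le\Delta T/4$, and coefficients on $[0,\tau]$ indexed by $\omega\in\{\pm1\}^D$, with solution operators $S_\omega$, such that:*

1. *The vectors $w_\omega=S_\omega\phi$ form an $\epsilon$-cube of radius $\mu\ge c_\epsilon r(K)$.*
2. *For $\mathcal D_B$ and $K\le c_\epsilon B$, we have $\mu=1$.*
3. *Every concatenation of these coefficients, their translates, their reversals, and periods with $a=1$, $\beta=0$, belongs to the class.*

*Proof.* If $\tilde u$ has the same initial value as a solution $u$ and has residual $f_0+\nabla\cdot f_1$, the energy estimate gives
$$\|u(t)-\tilde u(t)\|\le\int_0^t\|f_0\|+\Bigl(\int_0^t\|f_1\|^2\Bigr)^{1/2}. \tag{4}$$
Divide the torus into $D=K^d$ equal cubic cells with corners $z_j$. For $g$ with compact spatial support in $(0,2\pi)^d$, write
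$$[g](x,t)=\sum_j\omega_j\,g\bigl(K(x-z_j),K^2t\bigr).$$
We are free to replace $K$ by a multiple that is at most $C_\epsilon K$.

*Step 1: the class $\mathcal H_s$.* Fix a nonzero $g_1\in C_c^\infty((0,2\pi)^d)$. By Borel's lemma there is a smooth $g(x,t)$, $0\le t\le1$, with compact spatial support, which vanishes near $t=0$ and satisfies $\partial_t^lg(\cdot,1)=\Delta^lg_1$ for all $l\ge0$. Then $\chi=(\partial_t-\Delta)g$ vanishes to infinite order at $t=0$ and $t=1$.

Take $\tau=K^{-2}$ and $a=1+\alpha$, where $\alpha=\gamma[\chi]$ and $\gamma=cK^{-s}$. For small $c$, assertion 3 follows by scaling. Put
$$h=i\gamma K^{-1}[\partial_1g],\qquad \tilde u=e^{-t}\phi\,(1+h).$$
Since $(\partial_t-\Delta)h=i\partial_1\alpha$, the residual of $\tilde u$ is
$$e^{-t}\phi\,(\alpha-2i\partial_1h)-\nabla\cdot\bigl(\alpha\nabla(e^{-t}\phi h)\bigr).$$
By (4), the error at time $\tau$ is at most $C(\gamma K^{-2}+\gamma^2K^{-1})$. The contributions of the cells to $e^{-\tau}\phi h(\tau)$ have disjoint supports and equal norms, and their sum has norm $\mu\ge c\gamma/K$. After enlarging $K$, the error is at most $\epsilon\mu$ and $\tau\le\Delta T/4$.

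*Step 2: raising the frequency in $\mathcal D_B$.* For this class, assertion 3 is automatic. Let $K_0\le B$ be a power of two. We claim that, in time at most $6\pi/B$, the function $\phi$ can be carried to
$$e^{iK_0x_1}+z,\qquad \|z\|\le C(K_0/B)^{1/4}. \tag{5}$$
For $\kappa=1,2,4,\dots,K_0/2$, we change the first two components of the frequency by
$$(\kappa,0)\to(\kappa,\kappa)\to(2\kappa,\kappa)\to(2\kappa,0).$$
Each move has the form $\xi\to\xi\pm\kappa\mathbf e_j$, with $\xi_l\ge\kappa$ for some $l\ne j$. Let $\nu=(\kappa/B)^{1/2}$. Choose a smooth $2\pi$-periodic $p$ with $|p|\le\pi$, $|p'|\le C/\nu$, and $p(y)=y$ for $|y|\le\pi-\nu$. For a time $t_*=\pi/(\kappa B)$, use the admissible shear
$$\beta=\mp\frac{p(\kappa x_j)}{t_*\xi_l}\,\mathbf e_l .$$
Without diffusion, the solution is $\tilde u=\exp\bigl(i\xi\cdot x\pm i(t/t_*)p(\kappa x_j)\bigr)$. At time $t_*$ it is within $C\sqrt\nu$ of the target mode. Since $\|\nabla\tilde u\|^2\le C\kappa^2/\nu$, estimate (4) with $f_1=-\nabla\tilde u$ bounds the effect of diffusion by $C\sqrt\nu$ as well. Solution operators are contractions, so the errors add. Summing over $\kappa$ gives (5).

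*Step 3: $\mathcal D_B$ with $K\le c_\epsilon B$.* Let $M=64/\epsilon^2$, and apply Step 2 with $K_0\in[MK,2MK)$. Fix a smooth divergence-free field $g$, compactly supported in $(0,2\pi)^d$, which equals $\mathbf e_1$ on a subcube of relative measure $1-1/M$. It can be obtained by cutting off the stream function $x_2$.

In every cell with $\omega_j=-1$, use the velocity $Bg(K(x-z_j))/\|g\|_\infty$ for a time $\pi\|g\|_\infty/(BK_0)$. Use zero velocity in the other cells. Outside a fraction $2/M$ of each active cell, the flow is a translation by $\pi/K_0$, which changes the sign of $e^{iK_0x_1}$. The solution without diffusion therefore ends within $\epsilon/2$ of
$$\sum_j\omega_j\mathbf 1_{\text{cell }j}\;e^{iK_0x_1}.$$
By scaling, its gradient is bounded by $C_\epsilon K_0$. By (4) and (5), all further errors total at most $C_\epsilon(K/B)^{1/4}$. The elapsed time is at most $C_\epsilon/B$. For small $c_\epsilon$ we obtain $\tau\le\Delta T/4$ and an $\epsilon$-cube of radius one.

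*Step 4: $\mathcal D_B$ with $K>c_\epsilon B$.* After enlarging $K$, we may assume that $B/K$ is smaller than any prescribed constant. Let $c_\epsilon'$ be small.

If $B$ exceeds a sufficiently large constant $C_\epsilon$, apply Step 2 with the largest power of two $K_0\le c'_\epsilon B$, followed by the heat equation for a time $K_0^{-2}$. Otherwise do nothing and put $K_0=1$. In both cases $B/C_\epsilon\le K_0\le B$, the elapsed time is at most $\Delta T/8$, and the state is
$$A e^{iK_0x_1}+z,\qquad A\in\{1,e^{-1}\},\qquad \|\nabla z\|\le C(c'_\epsilon)^{1/4}K_0 .$$

Let $g_1$ be a smooth, compactly supported, divergence-free field with nonzero first component. Put $g=tg_1$ and $\chi=(\partial_t-\Delta)g$, normalized so that $|\chi|\le1$ for $0\le t\le1$. Use $\beta=B[\chi]$ for a time $K^{-2}$. Define
$$\gamma=BK_0K^{-2},\qquad h=-i\gamma[g\cdot\mathbf e_1],\qquad \psi=Ae^{-K_0^2t+iK_0x_1}.$$
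Then $(\partial_t-\Delta)h=-iK_0\beta_1$, so $\psi(1+h)$ has residual
$$\psi\,(-2iK_0\partial_1h+iK_0\beta_1h+\beta\cdot\nabla h).$$
This is bounded by $C\gamma BK$, and (4) gives an error of at most $C\gamma B/K$.

The solution starting from $z$ differs from $e^{t\Delta}z$ by at most $K^{-2}B\|\nabla z\|\le C(c'_\epsilon)^{1/4}\gamma$. The function $e^{t\Delta}z$ is independent of $\omega$ and is included in $w_*$. The cell contributions to $\psi h$ form a cube of radius $\mu\ge c\gamma\ge c_\epsilon r(K)$. Both errors are at most $\epsilon\mu/2$ once $c_\epsilon'$ and $B/K$ are small. ∎

A short record of $\omega$ cannot determine the inner products of $w_\omega$ with other vertices.

**Lemma 3.** *Let $(w_\omega)$ be an $\epsilon$-cube of radius $\mu$, with $\epsilon\le1/100$. Let $\Phi$ be a map on $\{\pm1\}^D$ with at most $e^h$ values, where $2h\le\epsilon^2D$. For $\omega^+,\omega^-,\zeta\in\{\pm1\}^D$, put $x=\frac12(w_\zeta,w_{\omega^+}-w_{\omega^-})$.*

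*(a) There are $\omega^\pm$ and $\zeta$ with $\Phi(\omega^+)=\Phi(\omega^-)$ and $|x|\ge(1-4\epsilon)\mu^2$.*

*(b) Draw $\omega^+$ uniformly, draw $\omega^-$ uniformly from the same fiber of $\Phi$, and draw $\zeta$ uniformly and independently. Then $\omega^-$ is uniform, and $\mathbb E|x|^2\ge\mu^4/(9D)$.*

*Proof.* (a) Some fiber $\mathcal A$ has probability at least $e^{-h}$. Two subsets of $\{\pm1\}^D$ of probability at least $e^{-h}$ have Hamming distance at most $\sqrt{2Dh}$ [13]. Applying this to $\mathcal A$ and $-\mathcal A$ gives $\omega^\pm\in\mathcal A$ that differ in at least $(1-\epsilon)D$ coordinates. Hence $\|w_{\omega^+}-w_{\omega^-}\|\ge2(1-2\epsilon)\mu$. One of the choices $\zeta=\omega^\pm$ gives $|x|\ge\frac14\|w_{\omega^+}-w_{\omega^-}\|^2$.

(b) Given $\Phi$, the vectors $\omega^\pm$ are independent and identically distributed, so $\omega^-$ is uniform. Independence of the coordinates and Pinsker's inequality give, for the mutual information $I$,
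$$h\ge I(\omega^+;\Phi)\ge\sum_jI(\omega_j^+;\Phi)\ge\tfrac12\,\mathbb E\bigl|\mathbb E[\omega^+\mid\Phi]\bigr|^2 .$$
Thus $v=(\omega^+-\omega^-)/2$ satisfies $\mathbb E|v|^2\ge(D-2h)/2$.

Regard $L^2(\mathbb T^d;\mathbb C)$ as a real Hilbert space. Let $L$ and $\hat L$ be the operators on $\mathbb R^D$ with columns $v_j$ and $\mathbb E_\zeta[\zeta_jw_\zeta]$, respectively. Put $z=(w_{\omega^+}-w_{\omega^-})/2$. Bessel's inequality for the functions $\zeta_j$ yields
$$\|\hat L-L\|_{\rm HS}\le\epsilon\mu,\qquad \mathbb E_\zeta|x|^2\ge|\hat L^*z|^2 .$$
By the first bound, at most $D/100$ singular values of $\hat L-L$ exceed $\mu/(10\sqrt D)$. So there is an orthogonal projection $P$ of corank at most $D/100$ with $\|(\hat L-L)P\|\le\mu/(10\sqrt D)$.

Since both $\omega^\pm$ are uniform, $\mathbb E|(I-P)v|^2\le D/100$. Therefore $\mathbb E|Pv|^2\ge0.48D$. Using $L^*L=\mu^2I/D$, $\|z-Lv\|\le\epsilon\mu$ and $\|z\|\le2\mu$, we obtain
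$$|\hat L^*z|\ge|P\hat L^*z|\ge\frac{\mu^2}{D}|Pv|-\Bigl(\epsilon+\frac15\Bigr)\frac{\mu^2}{\sqrt D}.$$
Taking root mean squares proves the claim, because $\sqrt{0.48}-0.21>1/3$. ∎

We now place such signs on both sides of each interface $t_n$. Interval $n$ produces a pattern that interval $n+1$ does not see during the setup phase, and to which it responds in a way that its own solves do not determine.

**Theorem 1.** *Consider $\mathcal H_s$ or $\mathcal D_B$, and put $Q=q\log^{1+3d/2}(2q/\eta)$. Every local rule with $q\ge1$ solves satisfies, for $0\le k<N$,*
$$E_k\ge\bigl(c\,\rho_{\rm ran}(Q)\bigr)^{k+1}. \tag{6}$$
*Every deterministic local rule satisfies*
$$E_k\ge\bigl(c\,\rho_{\rm det}(Q)\bigr)^{k+1}. \tag{7}$$
*For $\mathcal D_B$, $0<\epsilon<1$ and $Q\le c_\epsilon B^d$, every deterministic local rule satisfies*
$$E_k\ge\bigl((1-\epsilon)\delta\bigr)^{k+1}. \tag{8}$$

*Proof.* Fix $\epsilon\le1/100$. With constants $C_1,C_2$ chosen below, set
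$$\Lambda=\log(2q/\eta),\qquad m=\lceil C_1\sqrt\Lambda\,\rceil,\qquad h=C_2\,q\,m^{3d}\Lambda,\qquad K=\lceil(2h/\epsilon^2)^{1/d}\rceil .$$
Take $D$, $\tau$, $\mu$ and $S_\omega$ from Lemma 2. Let $H=e^{(\Delta T-2\tau)\Delta}$, so that $H\phi=\sigma\phi$ with $\sigma=e^{-(\Delta T-2\tau)}$. Let $\Gamma$ be the group of the $m^d$ translations of the torus by elements of $(2\pi/m)\mathbb Z^d$. A superscript $y\in\Gamma$ denotes conjugation by the translation.

*The instances.* Take $f=0$. For sign vectors $\omega_n,\zeta_n$ and translations $y_n\in\Gamma$, let
$$F_n=S_{\zeta_n}^{y_n}\,H\,\bigl(S_{\omega_n}^{y_{n-1}}\bigr)^*,\qquad 1\le n\le k+1. \tag{9}$$
For $n=k+1$, replace the left factor by $e^{\tau\Delta}$. On later intervals use the heat equation. By Lemma 2, these operators come from coefficients in the class.

Fix an $\eta/2$-net of the unit ball of $\Pi_mV$ with at most $(5/\eta)^{(2m+1)^d}$ points. To define $O_nv$ for $v\ne0$, round $\Pi_mH(S_{\omega_n}^{y_{n-1}})^*v/\|v\|$ to the net, apply the left factor of (9), and multiply by $\|v\|$. For large $C_1$ we have $e^{-m^2\Delta T/2}\le\eta/2$, so (3) holds.

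*Indistinguishable pairs.* Fix the seed and, if $n\le k$, the vector $\zeta_n$. For each $(y_{n-1},y_n)\in\Gamma^2$, run the rule on interval $n$ and list the $q$ net points that occur. Let $\Phi_n(\omega_n)$ be the collection of all these lists. For a suitable $C_2=C_2(d)$, the map $\Phi_n$ has at most $e^h$ values. By induction over the solves, two vectors in the same fiber lead to the same queries and answers. They therefore lead to the same $G_n$, for every choice of translations.

We now work backward in time. For $n=k+1,\dots,1$, apply Lemma 3 to $\Phi_n$ to obtain $\omega_n^\pm$ and $\zeta_{n-1}$. For (7) and (8), use part (a) and put $x_*=(1-4\epsilon)\mu^2$. For (6), use part (b) with fresh randomness at each step, and put $x_*=\mu^2/(3\sqrt D)$.

Let $F_n^\pm$ be (9) with $\omega_n=\omega_n^\pm$, and define
$$Z=2^{-k-1}(F_{k+1}^+-F_{k+1}^-)\cdots(F_1^+-F_1^-)\,S_{\zeta_0}^{y_0}\phi .$$
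We claim that
$$\mathbb E\|Z\|^2\le E_k^2\qquad\text{for every choice of translations.} \tag{10}$$
In the randomized case, the $\zeta_n$ are independent of the seed. Given the seed and all $\zeta_n$, the pairs $\omega_n^\pm$ are independent and have uniform marginals. Thus, for each fixed $\varsigma$, the operators $F_n^{\varsigma_n}$ and their maps $O_n$ are independent of the seed, also conditionally on the $\zeta_n$. Their mean square error is at most $E_k^2$ for every real unit initial value. In the deterministic case this bound is immediate.

By Lemma 1 and the triangle inequality, the same bound holds for the operator product in $Z$ applied to a real unit vector. This product is real and linear. Applying the bound to the real and imaginary parts of $S_{\zeta_0}^{y_0}\phi$ proves (10).

*Isolating one mode.* Define the contractions
$$X_n=\tfrac12\bigl(S_{\omega_{n+1}^+}-S_{\omega_{n+1}^-}\bigr)^*S_{\zeta_n},\qquad \bar X_n=m^{-d}\sum_{y\in\Gamma}X_n^y,\qquad 0\le n\le k .$$
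The sign vectors do not depend on the translations. Hence the average of $Z$ over all translations is
$$\bar Z=e^{\tau\Delta}H\bar X_k\cdots H\bar X_0\phi .$$
Put $\ell_{k+1}=\phi$ and $\ell_n=\sigma^{-1}H\bar X_n^*\ell_{n+1}$. Then
$$|(\bar Z,\phi)|=e^{-\tau}\sigma^{k+1}|(\ell_0,\phi)|\ge e^{-(k+1)\Delta T}|(\ell_0,\phi)|. \tag{11}$$

Each $\bar X_n$ commutes with $\Gamma$, so all $\ell_n$ have frequencies in $\mathbf e_1+m\mathbb Z^d$. On these frequencies, other than $\mathbf e_1$, the operator $\sigma^{-1}H$ has norm at most
$$\vartheta=\exp\bigl(-((m-1)^2-1)\Delta T/2\bigr).$$
Since $\log(1/x_*)\le C_\epsilon(\Lambda+\log C_1)$, we can fix $C_1$ so large that $\vartheta\le\epsilon x_*^2/4$.

Let $\alpha_n$ be the root mean square of $|(\ell_n,\phi)|$, and let $\gamma_n$ be that of $\|\ell_n-(\ell_n,\phi)\phi\|$. The number $(\bar X_n\phi,\phi)=(X_n\phi,\phi)$ is the quantity $x$ of Lemma 3. Its conditional mean square is at least $x_*^2$, given the seed and all choices made before $\omega_{n+1}^\pm$. Those choices determine $\ell_{n+1}$. Therefore
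$$\alpha_n\ge x_*\alpha_{n+1}-\gamma_{n+1},\qquad \gamma_n\le\vartheta(\alpha_{n+1}+\gamma_{n+1}).$$
Note that $x_*\le1$. If $\gamma_{n+1}\le\epsilon x_*\alpha_{n+1}$, then
$$\alpha_n\ge(1-\epsilon)x_*\alpha_{n+1},\qquad \gamma_n\le2\vartheta\alpha_{n+1}\le\epsilon x_*\alpha_n .$$
We start from $\alpha_{k+1}=1$ and $\gamma_{k+1}=0$. Induction, (10) and (11) give
$$E_k\ge\bigl((1-\epsilon)e^{-\Delta T}x_*\bigr)^{k+1}.$$

Finally, $K^d\le D\le C_\epsilon Q$ and $\mu\ge c_\epsilon r(K)$. Taking $\epsilon=1/100$ proves (6) and (7). For $\mathcal D_B$ with $Q\le c_\epsilon B^d$, we have $\mu=1$, and the factor is at least $(1-5\epsilon)\delta$. Renaming $\epsilon$ proves (8). ∎

A mesh with mesh Péclet number one has of order $B^d$ unknowns. Thus (8) says that, up to logarithms, a deterministic local rule needs one solve per unknown of such a mesh before it improves appreciably on having no coarse solver.

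**Remark 2.** Take $k=0$ in the proof. Then $\|F_1^+-F_1^-\|\ge e^{-\Delta T}\|w_{\omega_1^+}-w_{\omega_1^-}\|$, and the last norm has root mean square at least $c\mu$. Hence no local rule, randomized or not, approximates $F_1'$ in operator norm with worst-case root mean square error below $c\,r(Q^{1/d})$. By Lemma 4 below, Fourier probing as in [3] attains the order $r(q^{1/d})$ for small $\eta$.

## 4 Convergence analysis

We first collect the properties of the transfer operators that the upper bounds use.

**Lemma 4.** *Let $U$ be the linear solution operator over an interval of length $\Delta T/3$, for coefficients in either class. Then*
$$\|(I-\Pi_K)U\|+\|U(I-\Pi_K)\|\le Cr(K),\qquad \sigma_j(U)\le e^{-cj^{2/d}} .$$

*Proof.* Since the classes are closed under adjoints, it suffices for the first claim to bound $(I-\Pi_K)U$. Its norm is at most one. For $\mathcal H_s$, the claim follows from the interior Schauder estimate $\|Uv\|_{C^{s+1}}\le C\|v\|$, see [11], and Jackson's approximation theorem.

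For $\mathcal D_B$, let $u(0)=v$ with $\|v\|=1$. Testing with $u$ and $-\Delta u$ gives
$$\int\|\nabla u\|^2\,dt\le\tfrac12,\qquad \frac{d}{dt}\|\nabla u\|^2\le\tfrac12B^2\|\nabla u\|^2 .$$
Averaging over a preceding interval of length $\min\{B^{-2},\Delta T/6\}$ shows that $\|\nabla u(t)\|\le CB$ for $t\ge\Delta T/6$. Duhamel's formula from time $\Delta T/6$ then yields
$$\|(I-\Pi_K)Uv\|\le e^{-K^2\Delta T/6}+CB^2K^{-2}.$$

The second claim is the classical volume estimate, see [18]. The antisymmetrized product of $j$ solutions solves an equation of the same form on $(\mathbb T^d)^j$, whose advective part is skew-adjoint. Its Dirichlet quotient is at least the sum of the first $j$ eigenvalues of $-\Delta$ on $V$, which is at least $cj^{1+2/d}$. The energy estimate gives $\sigma_j^j\le\sigma_1\cdots\sigma_j\le\exp(-cj^{1+2/d})$. ∎

Writing $F_n'$ as a product of three such operators, we obtain $\sigma_j(F_n')\le e^{-cj^{2/d}}$ and
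$$\begin{gathered}\|(I-\Pi_K)F_n'\|+\|F_n'(I-\Pi_K)\|_{\rm HS}\le Cr(K),\\ \|(I-\Pi_K)F_n'(I-\Pi_K)\|_{\rm HS}\le Cr(K)^2.\end{gathered} \tag{12}$$

The following weighted form of the error recursion in [7] covers all our algorithms.

**Lemma 5.** *Let $P_0,\dots,P_N$ be fixed orthogonal projections and $0<\lambda\le1$, with $\|(I-P_n)F_n'\|\le\lambda$ for $n\ge1$. Put*
$$|v|_n=\max\bigl\{\|v\|,\ \lambda^{-1}\|(I-P_n)v\|\bigr\}.$$
*Let $G_nv=G_n'v+b_n$, where the $G_n'$ are independent random linear operators with*
$$\mathbb E\,|(F_n'-G_n')v|_n^2\le\theta^2|v|_{n-1}^2\quad\text{for all }v,\qquad \theta\le(1-\delta)/4 .$$
*If $\max_n\|u_n\|\le1$, then for all $n$ and $k$,*
$$\bigl(\mathbb E\|e_n^k\|^2\bigr)^{1/2}\le\lambda^{-1}\Bigl(\frac{4\theta}{1-\delta}\Bigr)^{k+1}.$$

*Proof.* Set $e_n^{-1}=-u_n$. For $k\ge0$ we have $e_0^k=0$ and
$$e_n^k=F_n'e_{n-1}^k+(F_n'-G_n')(e_{n-1}^{k-1}-e_{n-1}^k).$$
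The errors at time $n-1$ are independent of $G_n'$. Let $x_k$ and $y_k$ be the maxima over $n$ of the root mean squares of $\|e_n^k\|$ and $|e_n^k|_n$. They are finite by the recursion. Since $|F_n'v|_n\le\|v\|$,
$$x_k\le\delta x_k+\theta(y_{k-1}+y_k),\qquad y_k\le x_k+\theta(y_{k-1}+y_k).$$
It follows that $y_k\le\frac{2\theta}{1-\delta}(y_{k-1}+y_k)$, and hence $y_k\le\frac{4\theta}{1-\delta}y_{k-1}$. Finally, $y_{-1}\le1/\lambda$. ∎

### 4.1 Optimal local coarse solvers

**Theorem 2.** *Consider either class, and let $\eta\le(2qB)^{-C}$ with $C$ sufficiently large. There are a deterministic and a randomized local rule with $q$ solves and $\operatorname{rank}G_n'\le q$ such that, for all $k$ and $N$,*
$$E_k\le C\bigl(C\rho_{\rm det}(q)\bigr)^k\qquad\text{and}\qquad E_k\le C\bigl(C\rho_{\rm ran}(q)\bigr)^k,$$
*respectively.*

*Proof.* Let $\rho$ denote the factor in question. If $\rho$ exceeds a fixed small constant, the choice $G_nv=b_n$ suffices. Otherwise take $K=cq^{1/d}$, with $c\le1$ chosen so that $\operatorname{rank}\Pi_K\le q/2$. We apply Lemma 5 with $P_n=\Pi_K$ and $\lambda=\min\{1,Cr(K)\}\ge\rho$. It is enough to show that $\theta\le C\rho$.

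The deterministic rule evaluates $O_n$ on an orthonormal basis of $\Pi_KV$. This gives $G_n'$ with $\|G_n'-F_n'\Pi_K\|\le\eta\sqrt q$. By (12),
$$|F_n'(I-\Pi_K)v|_n\le Cr(K)\|(I-\Pi_K)v\|\le Cr(K)^2|v|_{n-1}.$$
Hence $\theta\le Cr(K)^2+\eta\sqrt q/\lambda\le C\rho$.

For the randomized rule, put $K'=B/\rho^2\ge K$ and $J=\Pi_{K'}-\Pi_K$. Draw $m=\lceil q/2\rceil$ standard Gaussian vectors $g_i$ in $JV$, independently for each interval. Add to the preceding $G_n'$ the operator
$$v\mapsto\frac1m\sum_{i=1}^m(g_i,v)\,O_ng_i .$$
For every bounded operator $A$, independence and Gaussian fourth moments give
$$\mathbb E\Bigl\|AJv-\frac1m\sum_i(g_i,v)Ag_i\Bigr\|^2\le\frac3m\|AJ\|_{\rm HS}^2\|Jv\|^2 .$$
We use this with $A=F_n'$ and $A=(I-\Pi_K)F_n'$. By (12), the sampling error contributes at most $Cm^{-1/2}r(K)^2\le C\rho$ to $\theta$.

The frequencies above $K'$ and the errors (3) have root mean square at most
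$$C\bigl(r(K')+\eta\sqrt{q+K'^d}\bigr)\|v\|\le C\rho^2\|v\| .$$
They contribute at most $C\rho^2/\lambda\le C\rho$. ∎

For $\eta=(2qB)^{-C}$, the factors in Theorems 1 and 2 agree up to a power of $\log(2qB)$. In particular, among deterministic local rules, adaptivity gains at most logarithms over probing with the lowest Fourier modes.

### 4.2 Replacing the adjoint by one exchange

The randomized SVD in [7] first computes a space $W_n$ spanned by images of random vectors under $F_n'$. Let $P_n$ be the orthogonal projection onto $W_n$. Adjoint solves are then used to form $P_nF_n'$.

Instead, we send a basis of $W_n$ to interval $n+1$ and form $F_{n+1}'P_n$ there by forward solves. With exact solves this loses nothing, for arbitrary affine fine solvers.

**Lemma 6.** *Let $\tilde u_n^k$ be the iterates for $\tilde G_nv=P_nF_n'v+b_n$. Let $u_n^k$ be those for*
$$G_{n+1}v=F_{n+1}\bigl(b_n+P_n(v-b_n)\bigr),\qquad b_0=u_0,\quad P_0=0 .$$
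*Then $u_{n+1}^k=F_{n+1}\tilde u_n^k$ for all $n<N$ and $k\ge0$. In particular, $e_{n+1}^k=F_{n+1}'(\tilde u_n^k-u_n)$.*

*Proof.* Put $u_n^{-1}=b_n$ and $z_n^k=P_nu_n^k+(I-P_n)u_n^{k-1}$. Then (2) reads $u_{n+1}^k=F_{n+1}z_n^k$. Substituting this into the definition of $z_n^k$ gives $z_n^0=\tilde G_nz_{n-1}^0$ and, for $k\ge1$,
$$z_n^k=F_nz_{n-1}^{k-1}+P_nF_n'(z_{n-1}^k-z_{n-1}^{k-1}).$$
Since $z_0^k=u_0$, we conclude that $z_n^k=\tilde u_n^k$. ∎

To compare with Theorem 1, we also bound the error under the noise model (3). The range estimate follows the argument of [10].

**Theorem 3.** *Consider either class, and let $q\ge C$ and $\eta\le B^{-C}e^{-Cq^{2/d}}$. There is a setup phase with at most $q$ evaluations of each $O_n$, and one message of at most $q/2$ vectors from each interval to the next, with the following property. For every instance, with probability at least $1-3Ne^{-cq}$,*
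$$\max_n\|e_n^k\|\le C\exp(-c\,k\,q^{2/d})\qquad\text{for all }k\ge0 .$$

*Proof.* Put $R=\lfloor q/8\rfloor$ and $K'=Be^{q^{2/d}}$. On interval $n$, let $\Omega$ have $4R$ independent standard Gaussian columns in $\Pi_{K'}V$. Apply $O_n$ to the columns to obtain $Y$, and let $W_n$ be the range of $Y$.

Split $A=F_n'\Pi_{K'}$ as $A_1+A_2$, where $A_1$ is the rank-$R$ truncated SVD, with right singular vectors $V_1$. The matrix $\Omega_1=V_1^*\Omega$ is an $R\times4R$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt R-t$ with probability at least $1-e^{-t^2/2}$ [4]. Together with Gaussian concentration of norms, this shows that
$$\|\Omega_1^\dagger\|\le\frac2{\sqrt R},\qquad \|A_2\Omega\|_{\rm HS}\le C\sqrt R\,\|A_2\|_{\rm HS},\qquad \|\Omega\|_{\rm HS}\le C\sqrt{RK'^d}$$
hold with probability at least $1-3e^{-cq}$. Since $A_1\Omega\Omega_1^\dagger V_1^*=A_1$,
$$A-Y\Omega_1^\dagger V_1^*=A_2-(A_2\Omega+Y-A\Omega)\,\Omega_1^\dagger V_1^* .$$
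Using $(I-P_n)Y=0$, (3) and Lemma 4, we find
$$\|(I-P_n)F_n'\|\le C\bigl(r(K')+\|A_2\|_{\rm HS}+\eta K'^{d/2}\bigr)\le\lambda:=e^{-cq^{2/d}}.$$

Fix an outcome for which this holds on all intervals, and put $P_0=0$. Interval $n$ evaluates $O_n$ on an orthonormal basis of $W_{n-1}$. This gives $G_n'$ with $\|G_n'-F_n'P_{n-1}\|\le\eta\sqrt q$, and we set $G_nv=G_n'v+b_n$. We have
$$|F_n'(I-P_{n-1})v|_n\le\|(I-P_{n-1})v\|\le\lambda|v|_{n-1}.$$
Lemma 5 therefore applies with $\theta=\lambda+\eta\sqrt q/\lambda\le2\lambda$, which proves the claim. ∎

With exact solves, the same range estimate and [7, Lemma 1] give the factor $\lambda/(1-\delta)$ for the local coarse solvers $P_nF_n'$, which use the adjoint. On the torus, that method therefore converges at a rate independent of the size of a divergence-free velocity field.

## 5 Conclusions

For two classes of periodic parabolic equations, we have determined up to logarithms the best convergence factor of coarse solvers built from local forward solves of finite accuracy. This factor is algebraic in the number of solves. An exponentially small factor becomes possible with adjoint solves, as in [7], or with one exchange between neighboring intervals.

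The lower bounds are worst-case statements, and their coefficients oscillate near the interfaces on a scale that depends on $q$. The proof uses $\eta>0$. Whether the logarithmic loss can be removed, and the case of exact setup solves, are not settled here.
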